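\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\e}{{\mathbb{E}}}
\newcommand{\p}{{\mathbb{P}}}
\newcommand{\one}{{\mathds{1}}}
\allowdisplaybreaks

\begin{document}

\title{Quantifying the Observation Bias of Waiting Policies in Query-Based Update Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor that queries a continuous-time Markov chain (CTMC) can improve its freshness by choosing its waiting times from the last reply and the age of that reply. Doing so biases the states that it observes. In this work, we ask how large this bias can be. We consider time-reversible CTMCs with $S$ states, stationary policies with bounded waits, and a round-trip delay $Z$ that is bounded away from zero. Let $A$ be a set of states with stationary probability $\pi_A$, and let $\kappa=\sup_t\p(Z\le t)/t$. We show that the rate of replies from $A$ is at most $(1+o(1))\kappa\pi_A\sqrt{m/(2\pi)}$ as $m=\min\{S,\frac12\ln(1/\pi_A)\}$ grows. When the forward delay is constant, the leading constant is exact both in $S$ and in $\pi_A$. Hence, waiting can make a rare state appear arbitrarily many times more often than querying without a pause. We also show that the rate is at least $c\pi_A^2$, where $c$ depends only on the delays and the maximum wait. For bounded delays, no smaller exponent holds for all maximum waits. Without reversibility, both bounds in terms of $\pi_A$ fail.
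\end{abstract}

\section{Introduction}
In a query-based update system, everything that the monitor knows about the source comes from the replies to its own queries. Liyanaarachchi, Ulukus and Akar \cite{source} studied such a system with random delays in both directions. They showed that the mean binary freshness (MBF) improves if the monitor waits after each reply, for a time that depends on the reported state and on its perceived age. They also noticed a side effect. Their policies avoid the less stable states, and the observations become biased \cite[Remark~3]{source}. The survey \cite{survey} lists this as a drawback of waiting, but neither work bounds its size.

The size matters whenever the replies are acted upon. A user of a busy cluster wants to catch it in the rare free state as often as possible. An operator wants to be sure that a rare faulty state still appears in the replies, whichever policy is used to maximize freshness. This leads to two questions. Waiting can only reduce the number of queries, so can it increase the number of replies per unit time that show a given state? And can it hide a state almost completely?

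In this work, we answer both questions for time-reversible sources, when the round-trip delay is bounded away from zero and the waits are bounded. Let $\nu_A$ be the long-run rate of replies that report a state in $A$. We show that every stationary policy satisfies
\begin{align}
c\,\pi_A^2\;\le\;\nu_A\;\le\;C\,\pi_A\sqrt{\ln(e/\pi_A)},\label{eqn:intro}
\end{align}
where $c$ and $C$ depend on the delays and the maximum wait, but not on the source or its number of states.

Thus, the answer to the first question is yes. The monitor can use the perceived age to cancel the backward delay and time a query so that it meets an approaching rare state. For a constant forward delay, we find the largest possible gain with its exact leading constant, both in terms of $\pi_A$ and in terms of the number of states. The answer to the second question is that waiting can at worst square the probability of a set, up to a constant factor. For bounded delays and long enough waits, it can come arbitrarily close to this exponent.

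\section{Related Work}
Query-based sampling of CTMCs with exponential inter-query times was studied in \cite{akar}. State-dependent rates and non-martingale estimators were considered in \cite{structured}. Waiting was introduced for age minimization in \cite{sun} and applied to query-based sampling in \cite{source}. It is shown in \cite[Lemma~1]{source} that state-independent waits cause no bias. To our knowledge, no worst-case bound is known for state-dependent waits.

In queueing theory, \cite{wolff} and \cite{melamed} give conditions under which an observer sees time averages. In medical statistics, \cite{gruger} shows that likelihood inference remains valid when the next examination is scheduled from the current state. These works do not bound how far the raw frequencies can move.

The closest mathematical work is that of Norris, Peres and Zhai \cite{npz}. For a reversible discrete-time chain with $S$ states started at $i$, they bound the probability of first hitting a state at time $t$ by $\sqrt{2S}/t$ for $t\ge4S+4$, and by $O(\ln(e/\pi_i))/t$. Their results concern one passage time. In our problem, the sampling times react to the samples, and the distribution of the samples is itself determined by the policy. We borrow their loop-erasure idea, which gives a representation first obtained in \cite{miclo}. Our extremal source builds on their pure-birth example. We also use the martingale method of Rota \cite{rota} and Starr \cite{starr}, and a continuous-time inequality in the spirit of Sa\u{g}lam's near log-convexity \cite{saglam}.

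\section{System Model}
We use the model of \cite{source}. Let $X(t)$ be an irreducible CTMC on a set $\mathcal S$ of $S$ states, with generator $Q$, transition matrix $P(t)=e^{Qt}$ and stationary distribution $\bm\pi$. Unless stated otherwise, it is time-reversible, i.e., $\pi_iQ_{i,j}=\pi_jQ_{j,i}$. A set used as a subscript denotes a sum, as in $\pi_A$ and $P_{i,A}(t)$. Sets are nonempty, and $\pi$ without a subscript is the circle constant. We write $\langle f,g\rangle=\sum_i\pi_if_ig_i$ and $\|f\|^2=\langle f,f\rangle$.

A query reaches the source after a forward delay $Y$ and samples it. The reply arrives after a backward delay $D$. All delays are independent of each other and of the source, have the same distributions for every query, and have finite means. Let $F^Z$ be the distribution function of $Z=Y+D$. We assume throughout that $Z\ge z_0$ for some constant $z_0>0$, as is the case on any link with a propagation delay.

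On receiving state $i$ with age $d$, the monitor waits for $W(i,d)\in[0,W_{max}]$, where $W_{max}<\infty$, and then sends the next query. Hence, the gap between a sample of state $i$ and the next sample is distributed as
\begin{align}
T_i=D+W(i,D)+Y\ge Z.
\end{align}
The samples form a Markov chain with positive transition probabilities $\e[P_{i,j}(T_i)]$. Let $\bm\phi$ be its stationary distribution. The long-run number of replies per unit time that report state $i$ is $\nu_i=\phi_i/\sum_k\phi_k\e[T_k]$. These rates satisfy
\begin{align}
\nu_j=\sum_i\nu_i\e[P_{i,j}(T_i)],\qquad \sum_i\nu_i\e[T_i]=1.\label{eqn:balance}
\end{align}
We call $\xi_i=\nu_i/\pi_i$ the relative rate of state $i$. The zero-wait policy has $\nu_A=\pi_A/\e[Z]$, and no state-independent policy exceeds this.

\section{Reply Rates and Transition Probabilities}
In this section, we collect the tools for our analysis. The first says that the gaps between samples cover the time axis exactly once, even after a shift.

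\begin{lemma}\label{lem:cover}
For any source, reversible or not, any state $j$ and any $r\ge0$,
\begin{align}
\sum_i\nu_i\,\e\left[\int_r^{r+T_i}P_{i,j}(s)\,ds\right]=\pi_j.\label{eqn:cover}
\end{align}
In particular, $\sum_i\nu_i\int_r^{r+z_0}P_{i,j}(s)\,ds\le\pi_j$.
\end{lemma}

Thus, the policy has no control over the integrals in \eqref{eqn:cover}, whereas the rates in \eqref{eqn:balance} are values of the same functions at points that it chooses. The next three lemmas limit how far these values can be from the averages.

\begin{lemma}\label{lem:max}
For every vector $h\ge0$, we have $\|\sup_{t\ge0}P(t)h\|\le2\|h\|$. For every set $A$,
\begin{align}
\sum_{i\in A}\pi_i\inf_{t\ge0}P_{i,A}(t)\ge\frac{\pi_A^2}{2}.\label{eqn:min}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:states}
The function $t^{-(S-1)}P_{i,A}(t)$ is log-convex on $(0,\infty)$.
\end{lemma}

\begin{lemma}\label{lem:harnack}
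Let $f,g\ge0$ be nonzero vectors, $u(t)=\langle f,P(t)g\rangle$ and $M\ge\|f\|\|g\|$. For $t>0$, let $L=\ln(M/u(t))$. Then, for every real $x$,
\begin{align}
tu'(t)\le Lu(t),\qquad u(te^x)+u(te^{-x})\ge2u(t)e^{-L(\cosh x-1)}.\label{eqn:harnack}
\end{align}
\end{lemma}

The proofs of Lemmas \ref{lem:cover}--\ref{lem:harnack} are given in Appendices \ref{app:cover}--\ref{app:harnack}. The first part of Lemma \ref{lem:max} is the maximal inequality of \cite{rota,starr}. Lemma \ref{lem:states} adapts the argument of \cite{npz}. The proof of Lemma \ref{lem:harnack} follows an entropy along the chain conditioned on both endpoints, an idea used in discrete time in \cite{saglam}. We use these lemmas only as tools, and our contribution is the results of the next section.

\section{Observation Bias}
In this section, we first bound how often a set can be reported. Then, we identify the role of the perceived age, and finally we bound how rarely a set can be reported.

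\subsection{Over-Sampling a Set}
The delays enter the leading term through the single number
\begin{align}
\kappa=\sup_{t>0}\frac{F^Z(t)}{t}\le\frac1{z_0}.
\end{align}

\begin{theorem}\label{thm:upper}
Let $m\ge2$, and suppose that $S\le m$ or $\pi_A\ge e^{-2m}$. Then, for a reversible source with $Z\ge z_0$, every stationary policy satisfies
\begin{align}
\frac{\nu_A}{\pi_A}\le\kappa\sqrt{\frac{m}{2\pi}}+\frac{C_0\sqrt{\ln m}}{z_0},
\end{align}
where $C_0$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Fix the delays, with $Y=y$ constant and $Z\ge z_0$. Consider the supremum of $\nu_A/\pi_A$ over reversible sources, sets $A$, and stationary policies with any finite $W_{max}$. Denote it by $G(S)$ if the source has at most $S$ states, and by $\tilde G(\varepsilon)$ if the number of states is arbitrary but $\pi_A\ge\varepsilon$. Then, as $S\to\infty$ and as $\varepsilon\to0$, respectively,
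\begin{align}
G(S)=(1+o(1))\,\kappa\sqrt{\frac{S}{2\pi}},\qquad
\tilde G(\varepsilon)=(1+o(1))\,\kappa\sqrt{\frac{\ln(1/\varepsilon)}{4\pi}}.
\end{align}
Any fixed fraction below one of these values is eventually attained by a birth-death source, a single state $A$, and a threshold policy $W(i,d)=(\Gamma_i-y-d)^+$ whose maximum wait does not grow with $S$ or $1/\varepsilon$.
\end{theorem}

The proofs of Theorem \ref{thm:upper} and Theorem \ref{thm:sharp} are given in Appendix \ref{app:upper} and Appendix \ref{app:sharp}, respectively.

\begin{remark}
In the extremal source, the rare state is reached along a path whose duration is nearly deterministic. An early sample on this path lets the monitor place another sample about $\tau$ time units before the visit. With probability at least $F^Z(\tau)$, that reply returns in time to aim a last query at the visit. This query has a timing error of about $\tau/\sqrt m$. The best choice of $\tau$ gives $\kappa$.
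\end{remark}

\subsection{The Role of the Perceived Age}
Following \cite{source}, a policy is delay-independent if $W(i,d)$ does not depend on $d$. A random variable has hazard rate at most $h$ if it has a density that is at most $h$ times its tail probability.

\begin{theorem}\label{thm:hazard}
Suppose that $Z$ has hazard rate at most $h$ and the policy is delay-independent, or that $Y$ has hazard rate at most $h$ and the policy is arbitrary. Then, $\nu_A\le h\pi_A$ for every source, reversible or not.
\end{theorem}

The proof of Theorem \ref{thm:hazard} is given in Appendix \ref{app:hazard}. Consider a constant $Y>0$ and an exponential $D$. The gain over zero-wait is then at most one if the monitor uses only the age, and bounded if it uses only the state. By Theorem \ref{thm:sharp}, it is unbounded if the monitor uses both. If the exponential delay is moved to the forward channel, the gain is bounded for every policy.

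\subsection{Under-Sampling a Set}
\begin{theorem}\label{thm:lower}
For a reversible source with $Z\ge z_0$, choose $z$ large enough that
\begin{align}
\omega=1-\e\left[\left\lceil\frac{Z+W_{max}}{z_0}\right\rceil\one\{Z>z\}\right]>0.
\end{align}
Then, every stationary policy with waits in $[0,W_{max}]$ satisfies
\begin{align}
\nu_A\ge\frac{\omega\,\pi_A^2}{2(z+W_{max})}.
\end{align}
In particular, if $Z\le z_1$, then $\nu_A\ge\pi_A^2/(2(z_1+W_{max}))$.
\end{theorem}

\begin{theorem}\label{thm:exponent}
Fix the delays, with $z_0\le Z\le z_1$, and let $\gamma<2$. There is a finite $W_{max}$ with the following property. For every large $S$, there are an $S$-state birth-death source, a state $j$, and a delay-independent policy with waits in $\{0,W_{max}\}$, such that $\pi_j\le2^{-S}$ and $\nu_j\le\pi_j^{\gamma}$.
\end{theorem}

The proofs of Theorem \ref{thm:lower} and Theorem \ref{thm:exponent} are given in Appendix \ref{app:lower} and Appendix \ref{app:exponent}, respectively.

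These bounds carry over to the estimates. Under the martingale estimator, which holds the last reply, the fraction of time that the estimate lies in $A$ is $\psi_A=\sum_{i\in A}\nu_i\e[T_i]$. Both $\phi_A/\nu_A$ and $\psi_A/\nu_A$ are averages of the numbers $\e[T_i]$, so they lie between $\e[Z]$ and $\e[Z]+W_{max}$. Theorems \ref{thm:upper} and \ref{thm:lower} therefore give \eqref{eqn:intro} and the following corollary.

\begin{corollary}
There are constants $c,C>0$, depending only on the distribution of $Z\ge z_0$ and on $W_{max}$, such that $\phi_A$ and $\psi_A$ lie in $[c\pi_A^2,\,C\pi_A\sqrt{\ln(e/\pi_A)}]$ for every reversible source and every stationary policy. This includes the MBF-optimal policies of \cite{source}.
\end{corollary}

\begin{remark}
Reversibility is needed on both sides. Let $Z=1$ and $W_{max}=1$, and let the source move in one direction around a cycle of $S$ states at rate $S$. Let $A$ be an arc containing a fraction $\varepsilon$ of the states. From any state, some gap in $[1,2]$ puts the mean position at the center of $A$, with a standard deviation of $O(\sqrt S)$ states. Hence, $\phi_A\to1$ as $S\to\infty$, although $\pi_A=\varepsilon$. The complement of $A$ has probability $1-\varepsilon$ and is almost never reported.
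\end{remark}

\section{Numerical Results}
In this section, we evaluate the constants for three delay distributions. By Theorem \ref{thm:sharp}, the largest gain over zero-wait is asymptotically $\kappa\e[Z]\sqrt{S/(2\pi)}$. Table \ref{tab:kappa} gives the factor $\kappa\e[Z]$. In its last row, $\kappa=e^{-w}$, where $w\approx1.146$ solves $e^w=2+w$.

\begin{table}[h]
\centering
\caption{The delay factor in the largest gain over zero-wait.}
\label{tab:kappa}
\begin{tabular}{|l|c|c|c|}
\hline
Delays & $\kappa$ & $\e[Z]$ & $\kappa\e[Z]$\\ \hline
$Z=1$ & $1$ & $1$ & $1$\\
$Y=0.3$, $D\in\{0,1\}$ equally likely & $5/3$ & $0.8$ & $4/3$\\
$Y=1$, $D$ exponential with mean $1$ & $0.318$ & $2$ & $0.636$\\ \hline
\end{tabular}
\end{table}

The second row shows that a random backward delay can increase the gain, because the monitor can exploit the fast replies. In the third row, Theorem \ref{thm:hazard} limits the gain of every delay-independent policy to $2$, whereas the perceived age allows a gain asymptotic to $0.254\sqrt S$. For the first row with $W_{max}=1.5$, Theorem \ref{thm:lower} gives $\phi_A\ge\pi_A^2/5$. A set in which a reversible source spends $10\%$ of its time therefore appears in at least $0.2\%$ of the replies, whatever the number of states.

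\section{Conclusion}
In this work, we have bounded the observation bias of waiting policies for reversible sources whose round-trip delay is bounded away from zero. Waiting can raise the reply rate of a set by a factor of order at most $\sqrt{\ln(e/\pi_A)}$, and it can lower the rate to no less than order $\pi_A^2$. The first bound has an exact leading constant for constant forward delays, and the second has an exact exponent for bounded delays when the maximum wait is large. Our extremal policies are designed to create bias, and we have not shown that MBF-optimal policies reach these extremes. Other open directions are delays that can be arbitrarily close to zero, and the dependence on $S$ for non-reversible sources.

\appendices
\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
Let $\mu_j$ be the left side of \eqref{eqn:cover} for $r=0$. Since $\int_0^TP(s)Q\,ds=P(T)-I$, the first equation in \eqref{eqn:balance} gives $\bm\mu Q=0$. The second gives $\sum_j\mu_j=1$. Hence, $\bm\mu=\bm\pi$, and multiplying by $P(r)$ yields \eqref{eqn:cover}. The last claim follows from $T_i\ge z_0$.

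\section{Proof of Lemma \ref{lem:max}}\label{app:max}
Let $X$ be stationary. By continuity and monotone convergence, it is enough to let $t$ range over a finite set. By reversibility,
\begin{align}
M_t=(P(t)h)(X(t))=\e[h(X(0))\mid X(s),\,s\ge t]
\end{align}
is a reverse martingale, and $\e[M_t|X(0)]=(P(2t)h)(X(0))$. Therefore,
\begin{align}
\e\big[\min_tM_t\big|X(0)\big]\le(P(2t)h)(X(0))\le\e\big[\max_tM_t\big|X(0)\big].\label{eqn:rota}
\end{align}
The first claim follows from the right inequality, Jensen's inequality and Doob's $L^2$ inequality.

Now, let $h=\one_A$ and $0<y<1$. Let $E_t$ be the event that $t$ is the largest time with $M_t<y\pi_A$. It is determined by $X(s)$ for $s\ge t$, so $\p(X(0)\in A,E_t)=\e[M_t\one_{E_t}]\le y\pi_A\p(E_t)$. Summing over $t$ gives $\p(X(0)\in A,\min_tM_t\ge y\pi_A)\ge(1-y)\pi_A$. Hence,
\begin{align}
\e\big[\one\{X(0)\in A\}\min_tM_t\big]\ge\pi_A\int_0^1(1-y)\pi_A\,dy=\frac{\pi_A^2}2.
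\end{align}
The left inequality in \eqref{eqn:rota} now gives \eqref{eqn:min}.

\section{Proof of Lemma \ref{lem:states}}\label{app:states}
Log-convex functions, among which we count the zero function, are closed under products, sums and mixtures. For a set $U$ of $n$ states, let $P^U(t)$ be the transition matrix of the chain killed on leaving $U$. We show by induction on $n$ that $t^{-(n-1)}P^U_{i,j}(t)$ is log-convex.

By reversibility and the spectral theorem, $P^U_{i,i}(t)$ is a nonnegative combination of exponentials, so it is log-convex. Since $1/t$ is also log-convex, this settles the case $i=j$. For $i\ne j$, write $P^{U\setminus\{i\}}_{k,j}(t)=t^{n-2}g_k(t)$ with $g_k$ log-convex. Conditioning on the last exit from $i$ gives
\begin{align}
P^U_{i,j}(t)&=\sum_{k\in U\setminus\{i\}}Q_{i,k}\int_0^tP^U_{i,i}(s)P^{U\setminus\{i\}}_{k,j}(t-s)\,ds\\
&=t^{n-1}\sum_{k\in U\setminus\{i\}}Q_{i,k}\int_0^1(1-y)^{n-2}P^U_{i,i}(yt)\,g_k((1-y)t)\,dy.
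\end{align}
The last sum is log-convex in $t$. Taking $U=\mathcal S$ and summing over $j\in A$ completes the proof.

\section{Proof of Lemma \ref{lem:harnack}}\label{app:harnack}
Let $v(x)=\ln(M/u(e^x))$, which is nonnegative by the Cauchy--Schwarz inequality. We first show that
\begin{align}
v''\le v.\label{eqn:vv}
\end{align}
We may take $M=\|f\|\|g\|$ and, by continuity, $f,g>0$. Fix $t$. For $0\le s\le t$, let $a=P(s)g$, $b=P(t-s)f$ and $h=(Qa)/a$, where products and quotients of vectors are componentwise. Since $Q$ is self-adjoint, $\langle b,Q^ka\rangle=u^{(k)}(t)$ for every $s$. Define
\begin{align}
\chi=-(s\partial_s)^2\ln a=s^2h^2-sh-s^2(Q^2a)/a,
\end{align}
together with $H(s)=\langle ab,\ln(a/b)\rangle$, $J(s)=\langle ab,h^2\rangle$ and
\begin{align}
\Phi(s)=\tfrac12H(s)+\langle ab,\chi\rangle=\tfrac12H(s)+s^2J(s)-su'(t)-s^2u''(t).
\end{align}
Let $c_{ij}=\pi_iQ_{i,j}b_ia_j$ for $i\neq j$. Below, sums run over the pairs $i<j$ with $Q_{i,j}>0$. Using $\partial_sa=Qa=ah$, $\partial_sb=-Qb$ and reversibility, we get
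\begin{align}
H'-2u'(t)&=\langle bQa-aQb,\ln(a/b)\rangle=-\sum(c_{ij}-c_{ji})\ln(c_{ij}/c_{ji}),\\
J'&=\langle b,\,2hQ(ah)-Q(ah^2)-h^2Qa\rangle=-\sum(c_{ij}+c_{ji})(h_i-h_j)^2,\\
J-u''(t)&=\langle b,\,hQa-Q(ah)\rangle=\sum(c_{ij}-c_{ji})(h_i-h_j).
\end{align}
Hence, with $d_{ij}=s(h_i-h_j)$,
\begin{align}
\Phi'=\sum\Big[2(c_{ij}-c_{ji})d_{ij}-(c_{ij}+c_{ji})d_{ij}^2-\tfrac12(c_{ij}-c_{ji})\ln(c_{ij}/c_{ji})\Big].
\end{align}
The first two terms in the bracket add up to at most $(c_{ij}-c_{ji})^2/(c_{ij}+c_{ji})$. The logarithmic mean of two numbers is at most their arithmetic mean, so the bracket is nonpositive. Thus, $\Phi(t)\le\Phi(0)$.

Write $u=u(t)$. The weights $\pi_ia_ib_i/u$ sum to one, and Jensen's inequality gives
\begin{align}
\Phi(0)\le\frac u2\ln\frac{\|g\|^2}u,\qquad
\Phi(t)\ge-\frac u2\ln\frac{\|f\|^2}u+\langle ab,\chi\rangle\big|_{s=t}.
\end{align}
Therefore, the weighted mean of $\chi$ at $s=t$ is at most $\ln(M/u)$. Differentiating $u(t)=\langle f,P(t)g\rangle$ twice shows that $-(t\partial_t)^2\ln u$ equals this mean minus the weighted variance of $th$. This proves \eqref{eqn:vv}.

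By \eqref{eqn:vv}, $e^{-x}(v'+v)$ is nonincreasing. If it were negative somewhere, then $(e^xv)'\le-ce^{2x}$ for some $c>0$ and all large $x$, contradicting $v\ge0$. Hence, $-v'\le v$, which is the first claim in \eqref{eqn:harnack}.

Next, let $w(x)=v(\ln t+x)+v(\ln t-x)-2L\cosh x$. We have $w(0)=w'(0)=0$ and $w''-w\le0$. So, for $x\ge0$,
\begin{align}
w(x)=\int_0^x\sinh(x-y)\,(w''-w)(y)\,dy\le0.
\end{align}
This says that $u(te^x)u(te^{-x})\ge u(t)^2e^{-2L(\cosh x-1)}$. The second claim follows from the inequality of arithmetic and geometric means.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
All constants implied in this proof are absolute. We may assume that $m$ is large, since the hypothesis is preserved when $m$ increases and $\kappa\le1/z_0$. Let $K=m+2\ln m$ and $\delta=\sqrt{2\ln K/K}$, and define $N$ by
\begin{align}
\frac1N=\min\left\{\int_{-\delta}^{\delta}e^{-K(\cosh x-1)}dx,\ \ e^{-\delta}\int_{|y|\le1-e^{-\delta}}(1-y^2)^{K/2}dy\right\}.
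\end{align}
Since $K\delta^4=O(\delta)$ and $e^{-K\delta^2/2}=1/K$, both terms equal $(1+O(\delta))\sqrt{2\pi/K}$. Hence,
\begin{align}
N=\sqrt{m/(2\pi)}+O(\sqrt{\ln m}),\qquad 1<N\delta=O(\sqrt{\ln m}).\label{eqn:N}
\end{align}
Let $\rho_i(t)=P_{i,A}(t)$ and $\bar\rho_i(t)=N\int_{-2\delta}^{2\delta}\rho_i(te^x)\,dx$. We say that state $i$ is \emph{peaked} at $t$ if $\rho_i(t)>N\int_{-\delta}^{\delta}\rho_i(te^x)\,dx$. Steps 1 and 2 show, under the two respective hypotheses, that
\begin{align}
\nu_A=\sum_i\nu_i\e[\rho_i(T_i)]\le\sum_i\nu_i\e[\bar\rho_i(T_i)]+O(\pi_A/z_0).\label{eqn:smooth}
\end{align}
Step 3 bounds the sum on the right.

\emph{Step 1: The case $S\le m$.} By Lemma \ref{lem:states}, $\rho_i(t(1+y))\rho_i(t(1-y))\ge(1-y^2)^K\rho_i(t)^2$ for $|y|<1$. Substituting $e^x=1+y$ and pairing $y$ with $-y$, we obtain
\begin{align}
\int_{-\delta}^{\delta}\rho_i(te^x)\,dx\ge e^{-\delta}\int_{|y|\le1-e^{-\delta}}\rho_i(t(1+y))\,dy\ge\frac{\rho_i(t)}N.
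\end{align}
Thus, no state is ever peaked, $\rho_i\le\bar\rho_i$, and \eqref{eqn:smooth} holds.

\emph{Step 2: The case $\pi_A\ge e^{-2m}$.} Here, some states may be peaked, and we show that they contribute little. First, we bound the vector $\xi$ of relative rates. By reversibility and Lemma \ref{lem:cover}, every entry of $\int_0^{z_0}P(s)\xi\,ds$ is at most one. Since $z_0e^{-\lambda z_0}\le\int_0^{z_0}e^{-\lambda s}ds$ for $\lambda\ge0$, the spectral theorem gives $\|P(z_0)\xi\|\le1/z_0$. By \eqref{eqn:balance}, $T_i\ge z_0$ and Lemma \ref{lem:max},
\begin{align}
\|\xi\|^2=\sum_i\nu_i\e[(P(T_i)\xi)_i]\le\Big\langle\xi,\sup_{t\ge0}P(t)P(z_0)\xi\Big\rangle\le\frac{2\|\xi\|}{z_0}.
\end{align}
Hence, $\|\xi\|\|\one_A\|\le M$, where $M=2\sqrt{\pi_A}/z_0$.

Fix $t$, and let $\mathcal B(t)$ be the set of states that are peaked at $t$ and have $\rho_i'(t)>0$. If this set is nonempty, apply Lemma \ref{lem:harnack} to
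\begin{align}
u(s)=\sum_{i\in\mathcal B(t)}\nu_i\rho_i(s)=\langle\xi\one_{\mathcal B(t)},P(s)\one_A\rangle.
\end{align}
We have $u(t)>N\int_{-\delta}^\delta u(te^x)\,dx$. By the second claim in \eqref{eqn:harnack} and the definition of $N$, this forces $L>K$. The first claim then gives
\begin{align}
\sum_{i\in\mathcal B(t)}\nu_i\rho_i'(t)\le\frac{MLe^{-L}}t\le\frac{MKe^{-K}}t.\label{eqn:peaked}
\end{align}

Next, for every state $i$ and every $T>0$,
\begin{align}
\rho_i(T)\le\bar\rho_i(T)+\int_{Te^{-\delta}}^T\one\{i\in\mathcal B(t)\}\rho_i'(t)\,dt.\label{eqn:climb}
\end{align}
To see this, suppose that $\rho_i(T)>\bar\rho_i(T)$. Since $N\delta>1$, the function $\rho_i$ cannot exceed $\bar\rho_i(T)$ on all of $[Te^{-\delta},T]$. Let $t'$ be the last time in this interval with $\rho_i(t')\le\bar\rho_i(T)$. For $t\in(t',T]$, we have $\rho_i(t)>\bar\rho_i(T)\ge N\int_{-\delta}^\delta\rho_i(te^x)\,dx$, so $i$ is peaked at $t$. Integrating $\rho_i'$ over $(t',T]$ gives \eqref{eqn:climb}.

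We use \eqref{eqn:climb} when $T_i\le z_0/\pi_A$. By \eqref{eqn:peaked}, the integrals contribute at most
\begin{align}
\int_{z_0e^{-\delta}}^{z_0/\pi_A}\frac{MKe^{-K}}t\,dt\le\frac{2\sqrt{\pi_A}}{z_0}\cdot\frac{(2m+\delta)Ke^{-m}}{m^2}=O(\pi_A/z_0),
\end{align}
because $e^{-m}\le\sqrt{\pi_A}$. The longer gaps contribute at most $\sum_i\nu_i\p(T_i>z_0/\pi_A)\le\pi_A/z_0$, by Markov's inequality and \eqref{eqn:balance}. This proves \eqref{eqn:smooth}.

\emph{Step 3: The smoothed sum.} Note that $\bar\rho_i(T)=N\int\rho_i(s)\one\{se^{-2\delta}\le T\le se^{2\delta}\}\,ds/s$. Since $T_i\ge Z$, for $\alpha\le\beta$ we have
\begin{align}
\p(\alpha\le T_i\le\beta)\le F^Z(\beta)-\p(T_i<\alpha)\le F^Z(\beta)\,\p(T_i\ge\alpha)\le\kappa\beta\,\p(T_i\ge\alpha).
\end{align}
Let $t_1=z_0/(8\delta)$ and $r=z_0/2$. If $z_0\le T_i\le t_1$, then only values $s\in[r,z_0/(4\delta)]$ occur in $\bar\rho_i(T_i)$, and these satisfy $se^{-2\delta}\ge s-r$. Therefore, by Lemma \ref{lem:cover},
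\begin{align}
\sum_i\nu_i\e[\bar\rho_i(T_i)\one\{T_i\le t_1\}]\le N\kappa e^{2\delta}\sum_i\nu_i\int_r^\infty\rho_i(s)\p(T_i\ge s-r)\,ds=N\kappa e^{2\delta}\pi_A.
\end{align}
If $t<T_i\le2t$, then $[T_ie^{-2\delta},T_ie^{2\delta}]\subset[t/2,t/2+T_i]$. By Lemma \ref{lem:cover} with $r=t/2$, these gaps contribute at most $2N\pi_A/t$. Summing over $t=t_1,2t_1,4t_1,\dots$ gives $32N\delta\pi_A/z_0$. Combining these two bounds with \eqref{eqn:smooth} and \eqref{eqn:N} proves the theorem.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
The upper bounds follow from Theorem \ref{thm:upper} with $m=S$ and with $m=\frac12\ln(1/\varepsilon)$. For the lower bounds, fix $\tau$ with $F^Z(\tau)>0$, $a>0$ and $0<\eta<1/10$. Choose $B>\tau+5\eta$ and then $b>B+2$ such that
\begin{align}
\p(Z>B-\tau-3\eta)\le\eta,\qquad \e\big[\lceil(B+Z-b+2)^+/z_0\rceil\big]\le\eta.\label{eqn:Bb}
\end{align}
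All of these remain fixed as the integer $n\to\infty$, and $c>0$ denotes constants that may depend on them.

\emph{Step 1: The source.} The states are points on the real line. We take all multiples of $1/n$ from $-\lceil\eta n\rceil/n$ to $\lceil(\tau+6\eta)n\rceil/n$. We then add equally spaced points up to $b$, with a spacing between $n^{-1/2}/2$ and $n^{-1/2}$. Thus, $S=(\tau+7\eta)n+O(\sqrt n)$.

Between neighbors at distance $h$, the rate is $(1+a)/h$ to the right and $a/h$ to the left. The stationary probability is then multiplied by $1+1/a$ at each step to the right. We take $A=\{0\}$, so that
\begin{align}
\ln(1/\pi_0)\le S\ln(1+1/a)+O(1).\label{eqn:entropy}
\end{align}

Start the chain at $0$. Until it hits an endpoint, $X(t)-t$ is a martingale with jumps at most $n^{-1/2}$ and variance rate at most $(1+2a)n^{-1/2}$. Hence, until then,
\begin{align}
\exp\big(\pm\lambda(X(t)-t)-\lambda^2(1+2a)n^{-1/2}t\big)
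\end{align}
is a supermartingale for $0<\lambda\le\sqrt n$. Take $\lambda$ to be a small multiple of $\sqrt n$. It follows that, except with probability $e^{-c\sqrt n}$, we have $|X(t)-t|<\eta/2$ until the chain hits $b$. After that time, we use $P_{b,k}(t)\le\pi_k/\pi_b\le e^{-c\sqrt n}$ for $k\le b-1$. Consequently,
\begin{align}
P_{0,k}(s)\le e^{-c\sqrt n}\quad\text{if } k\le b-1,\ |s-k|>\eta,\quad\text{or if } k>b-1,\ s<b-2.\label{eqn:local}
\end{align}

\emph{Step 2: The policy.} Let $I$ be the set of states in $[\tau,\tau+4\eta]$, and $J$ the set of states in $(\tau+4\eta,b-1]$. Set $\Gamma_k=k$ on $I$, $\Gamma_k=k-\tau-2\eta$ on $J$, and $\Gamma_k=0$ elsewhere. The policy $W(k,d)=(\Gamma_k-y-d)^+$ waits for at most $b$ and gives $T_k=\max\{\Gamma_k,Z\}$. By reversibility, \eqref{eqn:balance} and \eqref{eqn:cover} become
\begin{align}
\xi_0=\sum_k\xi_k\e[P_{0,k}(T_k)],\qquad 1=\sum_k\xi_k\e\left[\int_r^{r+T_k}P_{0,k}(s)\,ds\right].\label{eqn:rev}
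\end{align}
Theorem \ref{thm:upper} gives $\max_k\xi_k=O(\sqrt n)$. Therefore, the pairs $(k,s)$ in \eqref{eqn:local} contribute $o(1)$ to the second sum.

Consider the states $k>b-1$, which have $T_k=Z$. By Lemma \ref{lem:cover}, the integral of $\sum_k\xi_kP_{0,k}(s)$ over any interval of length $z_0$ is at most one. So, by \eqref{eqn:Bb}, these states contribute at most $\eta+o(1)$ when $r\le B$. For $k\le b-1$, define
\begin{align}
w_k=\xi_k\int_0^\infty P_{0,k}(s)\one\{|s-k|\le\eta\}\,ds.
\end{align}
We now apply the second identity in \eqref{eqn:rev} with three values of $r$.
\begin{itemize}
\item Let $r=\tau+3\eta$. For $k\in J$, we have $[k-\eta,k+\eta]\subset[r,r+T_k]$. Hence, $w_J\le1$.
\item Let $r=B$, and let $J'=\{k\in J:k>B-\eta\}$. The states $k\le B-\eta$ contribute $o(1)$, so $w_{J'}\ge1-\eta-o(1)$. Hence, $w_{J\setminus J'}\le\eta+o(1)$.
\item Let $r=\tau+\eta$. The states $k<\tau$ contribute $o(1)$. For $k\in J'$, we have $r+T_k>k-\eta$ only if $Z>\Gamma_k$, which has probability at most $\eta$ by \eqref{eqn:Bb}. Hence, $1\le w_I+w_{J\setminus J'}+\eta w_{J'}+\eta+o(1)$.
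\end{itemize}
Together, these give $w_I\ge1-3\eta-o(1)$.

\emph{Step 3: The gain.} Consider the walk on all multiples of $1/n$, with rates $(1+a)n$ to the right and $an$ to the left. Up to time $\tau+5\eta$, the chain started at $0$ can be coupled to agree with this walk except with probability $e^{-c\sqrt n}$. The walk spends an expected total time $1/n$ at each point $k\ge0$. At time $k$, its mean position is $k$. These two facts and the local central limit theorem give, uniformly for $k\in I$,
\begin{align}
w_k\le(1+o(1))\frac{\xi_k}n,\qquad P_{0,k}(k)=\frac{1+o(1)}{\sqrt{2\pi(1+2a)nk}}.
\end{align}
Moreover, $\p(T_k=k)\ge F^Z(\tau)$ for $k\in I$. Keeping only these terms in the first identity of \eqref{eqn:rev}, we obtain
\begin{align}
\xi_0\ge\frac{(1-3\eta-o(1))F^Z(\tau)\sqrt n}{\sqrt{2\pi(1+2a)(\tau+4\eta)}}\ge(1-3\eta-o(1))\frac{F^Z(\tau)}{\tau+7\eta}\sqrt{\frac S{2\pi(1+2a)}}.
\end{align}
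Choose $\tau$ with $F^Z(\tau)/\tau$ close to $\kappa$, and then choose $\eta$ small. Taking $a$ small gives the lower bound on $G(S)$. Taking $a$ large gives the lower bound on $\tilde G(\varepsilon)$, by \eqref{eqn:entropy} and the limit $(1+2a)\ln(1+1/a)\to2$. In each case, we use the largest $n$ allowed by the constraint on $S$ or on $\pi_0$.

\section{Proof of Theorem \ref{thm:hazard}}\label{app:hazard}
In both cases, $T_i$ is the sum of two independent nonnegative variables, one of which has hazard rate at most $h$. Conditioning on the other variable shows that $T_i$ has a density that is at most $h\p(T_i>s)$. By \eqref{eqn:balance} and Lemma \ref{lem:cover} with $r=0$,
\begin{align}
\nu_A\le h\sum_i\nu_i\int_0^\infty P_{i,A}(s)\p(T_i>s)\,ds=h\pi_A.
\end{align}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
A suitable $z$ exists because $\e[Z]<\infty$. Let $q_j=\inf_tP_{j,A}(t)$. For $0\le s\le T$, the Markov property gives $P_{i,A}(T)\ge\sum_{j\in A}P_{i,j}(s)q_j$. We integrate this over $s\in[0,T_i]$ on the event $Z\le z$, where $T_i\le z+W_{max}$. By \eqref{eqn:balance},
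\begin{align}
(z+W_{max})\nu_A\ge\sum_{j\in A}q_j\sum_i\nu_i\e\left[\one\{Z\le z\}\int_0^{T_i}P_{i,j}(s)\,ds\right].\label{eqn:lower}
\end{align}
Without the indicator, the inner sum equals $\pi_j$ by Lemma \ref{lem:cover}. By the last claim of that lemma, the part removed by the indicator is at most
\begin{align}
\e\left[\one\{Z>z\}\int_0^{Z+W_{max}}\sum_i\nu_iP_{i,j}(s)\,ds\right]\le(1-\omega)\pi_j.
\end{align}
Hence, the right side of \eqref{eqn:lower} is at least $\omega\sum_{j\in A}\pi_jq_j$. By \eqref{eqn:min}, this is at least $\omega\pi_A^2/2$.

\section{Proof of Theorem \ref{thm:exponent}}\label{app:exponent}
Choose $\beta\ge1$ with $\beta/(\beta+1)>\gamma-1$. Let $n=S-1$, $\theta=2^{-\beta n}$ and $\lambda=n/\sqrt{W_{max}}$. The states are $0,\dots,n$. Every upward rate is $2\lambda$. Every downward rate is $\lambda$, except that the rate out of $n$ is $\theta\lambda$. Then,
\begin{align}
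\tfrac12\,2^{-(\beta+1)n}\le\pi_0\le2^{-(\beta+1)n}\le2^{-S},\qquad \sum_{k<n}P_{n,k}(t)\le\sum_{k<n}\frac{\pi_k}{\pi_n}\le\theta.
\end{align}
The monitor does not wait after a reply from state $n$, and waits for $W_{max}$ after any other reply.

Let $\sigma$ be the time at which the chain started at $0$ first hits $n$. By reversibility, \eqref{eqn:balance} and Theorem \ref{thm:upper},
\begin{align}
\xi_0&=\xi_n\e[P_{0,n}(Z)]+\sum_{k<n}\xi_k\e[P_{0,k}(Z+W_{max})]\\
&\le O(\sqrt n)\big(\p(\sigma\le z_1)+\p(\sigma>W_{max})+\theta\big).
\end{align}
Reaching $n$ takes at least $n$ upward jumps, so
\begin{align}
\p(\sigma\le z_1)\le\frac{(2\lambda z_1)^n}{n!}\le\left(\frac{2ez_1}{\sqrt{W_{max}}}\right)^n.
\end{align}
Before $\sigma$, the chain dominates the walk $R(t)$ on the integers with upward rate $2\lambda$ and downward rate $\lambda$. Hence,
\begin{align}
\p(\sigma>W_{max})\le2^{n/2}\,\e\big[2^{-R(W_{max})/2}\big]=\left(\sqrt2\,e^{-(3-2\sqrt2)\sqrt{W_{max}}}\right)^n.
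\end{align}
Fix $W_{max}$ so large that both bases are at most $2^{-\beta}$. Then, $\xi_0=O(\sqrt n\,2^{-\beta n})=O(\sqrt n\,\pi_0^{\beta/(\beta+1)})$. Therefore, $\nu_0=\xi_0\pi_0\le\pi_0^\gamma$ for all large $n$.

\end{document}
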